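\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\ftwo}{\mathbb F_2}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\oo}{\{+1,-1\}}
\newcommand{\dl}[1]{\mathcal D^{lin,U}_{#1}}
\newcommand{\dc}[1]{\mathcal D^{\rightarrow,U}_{#1}}
\newcommand{\adl}[1]{\overline{\mathcal D}^{\,lin,U}_{#1}}
\newcommand{\adc}[1]{\overline{\mathcal D}^{\,\rightarrow,U}_{#1}}

\title{Sharp Bounds for Linear Sketching over $\mathbb F_2$\\ under the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost when a one-way protocol for an XOR-function $f(x+y)$ on uniform inputs is replaced by a linear sketch over $\ftwo$. A protocol with $c$ bits and error $\delta$ yields, for every $\eps>\delta$, a sketch with error $\eps$ and dimension at most $c/\log_2(2-\delta/\eps)$. The earlier theorems of Kannan, Mossel, Sanyal and Yaroslavtsev required $\eps>2\delta$. For all $0<\delta<\eps\le 1/3$ our bound is optimal within a factor of two, and at $\eps=\delta$ the two models are exponentially far apart. When both costs are measured in expectation, we find the exact optimal constant for all $0<\delta<\eps<1/2$.

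We also consider conversions that lose nothing in the dimension. Kannan, Mossel and Yaroslavtsev obtained a sketch of dimension $c$ and error $1/3$ from a $c$-bit protocol of error $\Theta(1/n)$. We show that error $1/(12\sqrt n)$ suffices, and that error $2^{-\sqrt{\log_2 n}/2}$ does not.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A linear sketch summarizes a long vector by a few linear measurements. Such a summary is easy to update and to merge, which explains its central place in streaming and distributed algorithms since~\cite{AMS99}. In several models it is also known that no other kind of summary does much better~\cite{LNW14,HLY19}.

Kannan, Mossel and Yaroslavtsev~\cite{KMY16} studied this phenomenon over $\ftwo$ in its most basic setting, where the input is split between just two players. They compared the following two quantities.

\begin{definition}[$\ftwo$-sketching]
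A \emph{sketch of dimension $k$} for $f\colon\ftwo^n\to\ftwo$ is a function of the form $z\mapsto g(S_1\cdot z,\dots,S_k\cdot z)$, where $S_1,\dots,S_k\in\ftwo^n$ and $g$ is arbitrary. Its \emph{error} is the probability that it differs from $f(z)$ for uniform $z$. We write $\dl{\eps}(f)$ for the least dimension of a sketch with error at most $\eps$.
\end{definition}

\begin{definition}[One-way communication for XOR-functions]
Let $f^+(x,y)=f(x+y)$. Alice holds $x$ and Bob holds $y$, which are independent and uniform in $\ftwo^n$. We write $\dc{\delta}(f^+)$ for the least $c$ such that a single $c$-bit message from Alice lets Bob output $f^+(x,y)$ with error probability at most $\delta$.
\end{definition}

Alice can always send a sketch of $x$, so $\dc{\delta}(f^+)\le\dl{\delta}(f)$. The main theorem of~\cite{KMY16} is a converse with a loss in the error:
\begin{equation}\label{eq:kmy}
\dc{\Theta(1/n)}(f^+)\ \ge\ \dl{1/3}(f).
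\end{equation}
Sanyal~\cite{San16} showed that if a constant factor may be lost in the dimension, then a protocol of error $\delta$ gives a sketch of error $(2+\eta)\delta$, for any constant $\eta>0$. The joint version of the two works~\cite{KMSY18} proves $\dc{1/9}(f^+)\ge\frac16\dl{1/3}(f)$. These bounds more than double the error, and so they say nothing about protocols with $\delta\ge1/4$.

Our main result covers every pair of errors and gives the correct loss. All logarithms are binary unless written $\ln$.

\begin{theorem}\label{thm:main}
For every $f\colon\ftwo^n\to\ftwo$ and all $0\le\delta<\eps$,
\[
\dc{\delta}(f^+)\ \ge\ \log\Big(2-\frac\delta\eps\Big)\cdot\dl{\eps}(f).
\]
For any fixed $0<\delta<\eps\le1/3$, the inequality fails if the coefficient is replaced by a number larger than $2\log(2-\delta/\eps)$. For any fixed $\eps=\delta\in(0,1/2)$, there are functions with $\dc{\delta}(f^+)=O(\log n)$ and $\dl{\delta}(f)=\Omega(\sqrt n)$.
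\end{theorem}

Since $\log(1+t)\ge t$ on $[0,1]$, the theorem gives
\begin{equation}\label{eq:eta}
\dl{(1+\eta)\delta}(f)\ \le\ \Big(1+\frac1\eta\Big)\,\dc{\delta}(f^+)\qquad\text{for all }\delta,\eta>0 .
\end{equation}
There is no additive term, and $\delta$ and $\eta$ may depend on $n$. The lower bounds in this paper all come from one structural statement, Theorem~\ref{thm:structure}, which bounds communication in terms of the errors of the best sketches of all dimensions.

\subsection*{Previous work and our results}

The table lists the sketches that can be obtained from a $c$-bit protocol.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lccc}
\hline
 & protocol error & sketch error & sketch dimension\\
\hline
\cite{KMY16} & $\Theta(1/n)$ & $1/3$ & $c$\\
Theorem~\ref{thm:lossless} & $1/(12\sqrt n)$ & $1/3$ & $c$\\
\hline
\cite{KMSY18} & $1/9$ & $1/3$ & $6c$\\
Theorem~\ref{thm:main} & $1/9$ & $1/3$ & $1.36\,c$\\
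\hline
\cite{San16} & $\delta$ & $(2+\eta)\delta$ & $O(c)$ for constant $\eta$\\
Theorem~\ref{thm:main} & $\delta$ & $(1+\eta)\delta$ & $(1+1/\eta)\,c$\\
\hline
\end{tabular}
\end{center}

\paragraph{No loss in the dimension}
Unlike its successors, \eqref{eq:kmy} has coefficient exactly $1$. We keep this feature and improve the error quadratically. We also show that the error in such a statement cannot be constant, or even inverse polylogarithmic.

\begin{theorem}\label{thm:lossless}
For every $f\colon\ftwo^n\to\ftwo$ and $\eps\ge0$ we have $\dc{\eps/(4\sqrt n)}(f^+)\ge\dl{\eps}(f)$. In particular,
\[
\dc{1/(12\sqrt n)}(f^+)\ \ge\ \dl{1/3}(f).
\]
On the other hand, for infinitely many $n$ there is $f\colon\ftwo^n\to\ftwo$ with $\dc{\delta}(f^+)<\dl{1/3}(f)$ for $\delta=2^{-\sqrt{\log n}/2}$.
\end{theorem}

\paragraph{Expected cost and the address function}
Let $\adc{\delta}$ and $\adl{\eps}$ be the variants of the two measures in which public randomness is allowed and the cost is taken in expectation (see Section~\ref{sec:prelims}). For them we find the exact answer. Let $H$ be the binary entropy function, and put
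\[
\kappa(\delta,\eps)=\inf_{\eps<a\le1/2}\ \frac{1-H(\delta/(2a))}{1-\eps/a}.
\]

\begin{theorem}\label{thm:expected}
Let $0<\delta<\eps<1/2$. Every $f\colon\ftwo^n\to\ftwo$ satisfies
\[
\adc{\delta}(f^+)\ \ge\ \kappa(\delta,\eps)\cdot\adl{\eps}(f),
\]
and no larger constant has this property.
\end{theorem}

The extremal examples are address functions that are switched off on part of the domain. For the address function itself, the bound $1-H(p)$ per data bit and the matching protocol are classical results on random access codes~\cite{ANTV02}. Theorem~\ref{thm:expected} says that no function gives nonlinear messages a larger advantage over linear ones.

\paragraph{Applications to streaming}
As in~\cite{KMY16}, the communication bound transfers to turnstile algorithms on random streams. Such an algorithm can be replaced by a sketch of comparable size with almost the same error, whatever that error is (Section~\ref{sec:streaming}).

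\paragraph{Other previous work}
The case $\delta=0$ is due to Montanaro and Osborne~\cite{MO09}. It is conjectured in~\cite{KMY16} that a similar equivalence holds for worst-case inputs, and Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} proved a worst-case equivalence for $\Omega(n)$ players. We consider only two players and uniform inputs.

The proofs in~\cite{KMY16,San16,KMSY18} go through the Fourier weight of $f$ on subspaces. This measures squared error, and converting back to error probability can cost a factor of two. We work with the error probability directly. Our key lemma adapts Karger's contraction argument~\cite{Kar93}, in the form used for linear codes by Khanna, Putterman and Sudan~\cite{KPS24}, to inhomogeneous systems of equations.

That lemma is also related to the theorems of Chang~\cite{Cha02} and Bloom~\cite{Blo16} on large spectra, and most closely to Lee's approximation of densities by Riesz products~\cite{Lee17}. We have not seen Lee's theorem applied to this problem, but one can derive from it a sketch of error $\delta+\gamma$ and dimension $O((c+\log(1/\gamma))/\gamma)$. Inequality~\eqref{eq:eta} gives $(1+\delta/\gamma)c$. Both the factor $\delta$ and the exact constants are needed for Theorems~\ref{thm:lossless} and~\ref{thm:expected}. The counterexample in Theorem~\ref{thm:lossless} uses a theorem of Adriaensen and Denaux~\cite{AD24} on projective geometric codes. Apart from textbook facts, this is the only outside result used in our proofs.

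We leave two gaps open: the factor of two in Theorem~\ref{thm:main}, and the range between $n^{-1/2}$ and $2^{-\Theta(\sqrt{\log n})}$ in Theorem~\ref{thm:lossless}. For $\eps$ close to $1/2$ we claim optimality only for expected cost.

\paragraph{Organization}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:uniform} proves the structural theorem and deduces the inequalities in Theorems~\ref{thm:main}--\ref{thm:expected}. Section~\ref{sec:applications} gives the matching examples for Theorems~\ref{thm:main} and~\ref{thm:expected} and treats non-Boolean outputs. Section~\ref{sec:streaming} concerns streaming. Appendix~\ref{app:tightness} contains the counterexample for Theorem~\ref{thm:lossless}.

\section{Preliminaries}\label{sec:prelims}

We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. For a nonempty set $A$, the symbol $\E_A$ denotes the average over $A$. The \emph{density} of $A\subseteq\ftwo^n$ is $|A|/2^n$. Affine subspaces are always nonempty.

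\subsection{Communication complexity}

A deterministic $c$-bit protocol partitions Alice's inputs into at most $2^c$ nonempty \emph{classes}, one for each message. For each class, Bob has a function $g$ and outputs $g(y)$. For any Boolean function $g$ on $\ftwo^n$ we put
\[
d_g(x)=\Pr_y[f(x+y)\ne g(y)].
\]
If Bob uses $g$ on the class $A$, then the error conditioned on $x\in A$ is $\E_A d_g$. Randomness does not reduce $\dc{\delta}$, since the coins can be fixed.

We define $\adc{\delta}(f^+)$ as the infimum of the expected message length over public-coin one-way protocols with error at most $\delta$. The messages must be prefix-free for each value of the coins. Likewise, $\adl{\eps}(f)$ is the least expected dimension of a distribution over sketches with expected error at most $\eps$. Clearly $\adc{\delta}\le\dc{\delta}$ and $\adl{\eps}\le\dl{\eps}$.

The examples use the following standard covering bound.

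\begin{fact}\label{fact:cover}
Let $N\ge1$ and $\emptyset\ne T\subseteq\ftwo^N$. Then $\ftwo^N$ is a union of $\lceil N2^N/|T|\rceil$ translates of $T$.
\end{fact}
\begin{proof}
That many random translates leave at most $2^N\exp(-N)<1$ points uncovered in expectation.
\end{proof}

\subsection{Fourier analysis}

For $S\in\ftwo^n$ let $\chi_S(x)=(-1)^{S\cdot x}$, and for $f\colon\ftwo^n\to\R$ let $\hat f(S)=\E_x[f(x)\chi_S(x)]$. Parseval's identity states that $\E_x[f(x)^2]=\sum_S\hat f(S)^2$. The function $y\mapsto f(x+y)$ has Fourier coefficients $\hat f(S)\chi_S(x)$. When taking Fourier transforms we regard Boolean functions as $\oo$-valued. See~\cite{OD14} for background.

\section{$\ftwo$-sketching over the uniform distribution}\label{sec:uniform}

\begin{definition}[Sketching profile]
For an integer $k\ge0$, let $e_k=e_k(f)$ be the least error of a sketch of dimension at most $k$ for $f$. For $\delta\ge0$ put
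\[
\Psi_f(\delta)=\sum_{k\ge0\,:\ e_k>\delta}\log\Big(2-\frac{\delta}{e_k}\Big).
\]
\end{definition}

Equivalently, $e_k$ is the least error of a function that is constant on the cosets of some subspace of codimension at most $k$. We have $1/2\ge e_0\ge e_1\ge\cdots$, and $e_k=0$ for $k\ge n$.

\begin{theorem}\label{thm:structure}
Let $f\colon\ftwo^n\to\ftwo$, $\delta\ge0$ and $c=\dc{\delta}(f^+)$.
\begin{enumerate}
\item $c\ge\Psi_f(\delta)$.
\item If $a>\delta$ and $m>0$ are real numbers with $e_k\ge a(1-k/m)$ for all $k\ge0$, then
\[
\adc{\delta}(f^+)\ge m\Big(1-H\Big(\frac{\delta}{2a}\Big)\Big).
\]
\item $e_c\le4\sqrt{c+1}\;\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.}
We use two properties of Bob's error function $d_g$.

\begin{lemma}\label{lem:error}
For every Boolean function $g$ on $\ftwo^n$:
\begin{enumerate}
\item[(a)] there are functions $d_S\colon\ftwo\to[0,\infty)$ with $d_g(x)=\sum_{S\in\ftwo^n}d_S(S\cdot x)$;
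\item[(b)] $\E_Wd_g\ge e_k$ for every affine subspace $W$ of codimension at most $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Parseval's identity in the variable $y$,
\[
d_g(x)=\frac14\E_y\big[(f(x+y)-g(y))^2\big]=\frac14\sum_S\big(\hat f(S)\chi_S(x)-\hat g(S)\big)^2 .
\]
This proves (a).

For (b), write $W=x_0+V$ with $V$ linear. Let $v\in V$ and $y\in\ftwo^n$ be uniform and independent. Then $z=x_0+v+y$ is uniform and independent of $v$, and
\[
\E_Wd_g=\Pr_{z,v}[f(z)\ne g(z+x_0+v)].
\]
Conditioned on the coset $z+V$, the point $z+x_0+v$ is independent of $z$. On this coset, the guess $g(z+x_0+v)$ is therefore no better than the best constant guess. The best constant guesses on all cosets form a sketch of dimension at most $k$, whose error is at least $e_k$.
\end{proof}

Property (a) says that, up to an additive constant, $d_g(x)$ is the total weight of the equations violated by $x$ in a weighted linear system. Suppose that we repeatedly impose a random equation of this system. By (b), a random point of the current subspace violates a large weight. A point with small $d_g(x)$ violates less, so it survives each step with probability above $1/2$, while the subspace shrinks by half. Hence there are few such points. The next lemma is an exact form of this argument.

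\begin{lemma}[Contraction lemma]\label{lem:contraction}
Let $d(x)=\sum_Sd_S(S\cdot x)$, where $d_S\colon\ftwo\to[0,\infty)$. Let $\mu_0,\dots,\mu_{K-1}>0$. Suppose that $\E_Wd\ge\mu_k$ whenever $k<K$ and $W$ is an affine subspace of codimension at most $k$. Then
\[
\E_{x\in\ftwo^n}\ \prod_{k=0}^{K-1}\Big(2-\frac{d(x)}{\mu_k}\Big)_+\ \le\ 1 .
\]
\end{lemma}
\begin{proof}
Put $Q_j(x)=\prod_{k=j}^{K-1}(2-d(x)/\mu_k)_+$. We show by downward induction on $j$ that $\E_WQ_j\le1$ for every affine subspace $W$ of codimension at most $j$. The case $j=K$ is trivial, and the case $j=0$ is the lemma.

Let $j<K$, fix $W$, and put $\mu=\E_Wd\ge\mu_j$. For $x\in W$ define
\[
r_S(x)=2\E_{x'\in W}[d_S(S\cdot x')]-d_S(S\cdot x).
\]
If $S\cdot x$ is constant on $W$, then $r_S(x)=d_S(S\cdot x)$. Otherwise $S\cdot x$ is balanced on $W$, and $r_S(x)=d_S(1+S\cdot x)$. In both cases $r_S$ is nonnegative on $W$ and depends only on $S\cdot x$. Since $\sum_Sr_S=2\mu-d$, the function $2-d/\mu$ is nonnegative on $W$. As $d\ge0$ and $\mu\ge\mu_j$, it follows that
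\[
\Big(2-\frac d{\mu_j}\Big)_+\le2-\frac d\mu=\frac1\mu\sum_Sr_S\qquad\text{on }W.
\]
Conditioning on the value of $S\cdot x$ turns $W$ into an affine subspace of codimension at most $j+1$, on which $r_S$ is constant. The induction hypothesis thus gives $\E_W[r_SQ_{j+1}]\le\E_Wr_S$. Therefore
\[
\E_WQ_j\le\frac1\mu\sum_S\E_W[r_SQ_{j+1}]\le\frac1\mu\E_W[2\mu-d]=1.\qedhere
\]
\end{proof}

Let $K\ge0$ be such that $e_k>0$ for all $k<K$, and put $P_K(t)=\prod_{k<K}(2-t/e_k)_+$. Each factor is nonnegative, nonincreasing and convex, and hence so is $P_K$. Let $A$ be a set of density $\alpha>0$, let $g$ be a Boolean function, and put $\tau=\E_Ad_g$. Jensen's inequality and the two lemmas, with $\mu_k=e_k$, give
\begin{equation}\label{eq:class}
\alpha\,P_K(\tau)\ \le\ \alpha\E_{x\in A}P_K(d_g(x))\ \le\ \E_{x\in\ftwo^n}P_K(d_g(x))\ \le\ 1 .
\end{equation}

Now take a $c$-bit protocol with error at most $\delta$. Let its classes have densities $\alpha_j$ and conditional errors $\tau_j$, so that $\sum_j\alpha_j=1$ and $\sum_j\alpha_j\tau_j\le\delta$. Choose $K=|\{k:e_k>\delta\}|$. Applying Jensen's inequality again, and then~\eqref{eq:class} to each class, we get
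\[
2^{\Psi_f(\delta)}=P_K(\delta)\le\sum_j\alpha_jP_K(\tau_j)\le2^c .
\]

\paragraph{Part 2.}
For $\tau\ge0$ put $R(\tau)=m\big(1-H(\min\{\tau/(2a),1/2\})\big)$. This function is convex and nonincreasing. We claim that $\Psi_f(\tau)\ge R(\tau)$.

For $\tau\ge a$ we have $R(\tau)=0$. Otherwise let $p=\tau/(2a)<1/2$ and $s_0=m(1-2p)$. The function
\[
\varphi(s)=\log\Big(2-\frac{2p}{1-s/m}\Big)
\]
is nonnegative and nonincreasing on $[0,s_0)$. For an integer $0\le k<s_0$ we have $e_k\ge a(1-k/m)>\tau$, so the $k$-th term of $\Psi_f(\tau)$ is at least $\varphi(k)$. Consequently
\begin{align*}
\Psi_f(\tau)\ge\int_0^{s_0}\varphi(s)\,ds
&=m\int_{2p}^1\big(1+\log(u-p)-\log u\big)\,du\\
&=m\big(1-2p+(1-p)\log(1-p)-p\log p+2p\log(2p)\big)\\
&=m(1-H(p)).
\end{align*}
This proves the claim.

Consider a public-coin protocol with error at most $\delta$. For each value of the coins it is a deterministic protocol. Let $\alpha$ and $\tau$ be the density and the conditional error of the class that contains Alice's input. These are random variables, and $\E\tau\le\delta$. Inequality~\eqref{eq:class} with $K=|\{k:e_k>\tau\}|$ says that $\log(1/\alpha)\ge\Psi_f(\tau)$. The expected length of a prefix-free message is at least its entropy given the coins, which is
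\[
\E\log(1/\alpha)\ \ge\ \E R(\tau)\ \ge\ R(\delta).
\]

\paragraph{Part 3.}
We first find a good sketch of dimension slightly above $c$, and then remove the extra parities one at a time. For the first step we claim that
\begin{equation}\label{eq:above}
e_k\le\frac{k+1}{k+1-c}\,\delta\qquad\text{for all }k\ge c .
\end{equation}
This is clear if $e_k\le\delta$. Otherwise Part 1 gives
\[
c\ge(k+1)\log(2-\delta/e_k)\ge(k+1)(1-\delta/e_k),
\]
which rearranges to~\eqref{eq:above}.

For the second step, put $\rho(z)=\Pr_y[f(y)\ne f(y+z)]$, and note that $\rho(z+z')\le\rho(z)+\rho(z')$. Let $\rho_k$ be the minimum of $\E_V\rho$ over linear subspaces $V$ of codimension at most $k$. Given $V$, let $\pi\le1/2$ be the frequency of the minority value of $f$ on a random coset of $V$. The best function constant on these cosets has error $\E\pi$, while $\E_V\rho=\E[2\pi(1-\pi)]$. Hence
\begin{equation}\label{eq:rho}
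e_k\le\rho_k\le2e_k .
\end{equation}
The next lemma is a reformulation of Part 3 of~\cite[Theorem 3.4]{KMY16}. We include a proof.

\begin{lemma}\label{lem:step}
If $k\ge c+1$, then $\rho_{k-1}\le\rho_k+2\delta$.
\end{lemma}
\begin{proof}
Let $V$ attain $\rho_k$. We may assume that its codimension is exactly $k$. Fix a $c$-bit protocol with error at most $\delta$. Draw $x$ uniformly, and draw $x'$ uniformly from the class of $x$. Then $x'$ is also uniform. If Bob uses $g$ on this class, then $\rho(x+x')\le d_g(x)+d_g(x')$. Thus $\E\rho(x+x')\le2\delta$, and so
\[
\Pr[\rho(x+x')>4\delta]<\tfrac12 .
\]
Summing over the classes $A$, we also have
\[
\Pr[x+x'\in V]\le\sum_A\frac{|A|}{2^n}\cdot\frac{|V|}{|A|}\le2^{c-k}\le\tfrac12 .
\]
So there is $z\notin V$ with $\rho(z)\le4\delta$. The subspace $V'=V\cup(V+z)$ has codimension $k-1$, and $\E_{V'}\rho\le\E_V\rho+\rho(z)/2\le\rho_k+2\delta$.
\end{proof}

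Put $J=\lfloor\sqrt c\rfloor+1$ and $k=c+J-1$. By~\eqref{eq:above}, \eqref{eq:rho} and $J-1$ applications of Lemma~\ref{lem:step},
\[
e_c\le\rho_c\le2e_k+2\delta(J-1)\le2\delta\Big(\frac cJ+J\Big).
\]
Since $(J-1)^2\le c<J^2$, we have $0<J-c/J<2$. Hence $(J+c/J)^2=4c+(J-c/J)^2<4(c+1)$, which completes the proof.
\end{proof}

The three parts give the three inequalities announced in the introduction.

\begin{corollary}
For $0\le\delta<\eps$ we have $\dc{\delta}(f^+)\ge\log(2-\delta/\eps)\,\dl{\eps}(f)$.
\end{corollary}
\begin{proof}
For each $k<\dl{\eps}(f)$ we have $e_k>\eps$. The $k$-th term of $\Psi_f(\delta)$ is then at least $\log(2-\delta/\eps)$. Apply Part 1.
\end{proof}

\begin{corollary}
For $\eps\ge0$ we have $\dc{\eps/(4\sqrt n)}(f^+)\ge\dl{\eps}(f)$.
\end{corollary}
\begin{proof}
Let $c$ be the left side. If $c\ge n$ there is nothing to prove. Otherwise $c+1\le n$, and Part 3 gives $e_c\le\eps$.
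\end{proof}

\begin{corollary}
For $0<\delta<\eps<1/2$ we have $\adc{\delta}(f^+)\ge\kappa(\delta,\eps)\,\adl{\eps}(f)$.
\end{corollary}
\begin{proof}
For real $s\ge0$, let $\bar e(s)$ be the least expected error of a distribution over sketches with expected dimension at most $s$. This is the lower convex envelope of the sequence $(e_k)$. It is continuous and nonincreasing, with $\bar e(0)\le1/2$ and $\bar e(n)=0$.

Put $s^*=\adl{\eps}(f)$. We may assume that $s^*>0$, and then $\bar e(s^*)=\eps$. Take a supporting line of $\bar e$ at $s^*$. Its slope is negative, because $s^*<n$ and $\bar e(n)<\eps$. It can therefore be written as $s\mapsto a(1-s/m)$, with $m>0$ and $\eps<a\le\bar e(0)\le1/2$. We have $e_k\ge\bar e(k)\ge a(1-k/m)$ for all $k$, and $s^*=m(1-\eps/a)$. Part 2 now gives
\[
\adc{\delta}(f^+)\ge\frac{1-H(\delta/(2a))}{1-\eps/a}\;s^*\ge\kappa(\delta,\eps)\,s^*.\qedhere
\]
\end{proof}

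\section{Applications}\label{sec:applications}

\subsection{Address function and optimal constants}

Let $m\ge2$ be a power of two, and let $b\in[m]$. Identify $[m]$ with $\ftwo^{\log m}$. For $u,i\in[m]$ and $z\in\ftwo^m$ define
\[
Add_{m,b}(u,i,z)=\begin{cases}z_i&\text{if }u\le b,\\ 0&\text{otherwise.}\end{cases}
\]
This function has $n=m+2\log m$ input bits. The two protocols below are the standard random access codes based on covering codes~\cite{ANTV02} and on majority~\cite{ALMO08}.

\begin{lemma}\label{lem:address}
Let $f=Add_{m,b}$ and $a=b/(2m)$.
\begin{enumerate}
\item For all $k$ we have $e_k(f)\ge a(1-k/m)$. Hence $\adl{\eps}(f)\ge m(1-\eps/a)$.
\item For fixed $0<p<1/2$ we have $\dc{2ap}(f^+)\le m(1-H(p))+O(\log m)$.
\item For $\delta=a(1-1/\sqrt{3m})$ we have $\dc{\delta}(f^+)\le2\log m+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a sketch of dimension $k$, and reveal $u$ and $i$ for free. The sketch then amounts to $k$ fixed linear forms in $z$, whose span contains at most $k$ of the coordinates $z_j$. If $z_i$ is not among them, it is uniform given everything revealed. So the error is at least $\frac12\cdot\frac bm(1-k/m)$. This bound is linear in $k$, so it also holds in expectation over a random sketch. This proves the first item.

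In both protocols Alice sends her shares of $u$ and $i$, together with an approximation $\tilde z$ to her share $z^A$ of $z$. Bob evaluates $f$ with $\tilde z$ in place of $z^A$. Because Bob's input is uniform, $(u,i)$ is uniform and independent of Alice's input. The error is therefore $2a$ times the expected relative Hamming distance between $z^A$ and $\tilde z$.

For the second item, apply Fact~\ref{fact:cover} to the Hamming ball of radius $\lfloor pm\rfloor$, which has $2^{mH(p)-O(\log m)}$ points. Alice sends the index of a center within distance $pm$ of $z^A$.

For the third item, $\tilde z$ is a constant vector closest to $z^A$, which takes one bit to describe. The expected relative distance is $\frac12(1-\E|X|/m)$, where $X$ is a sum of $m$ independent signs. By H\"older's inequality, $\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge\sqrt{m/3}$.
\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:expected}]
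Fix $0<\delta<\eps<a\le1/2$, and let $f=Add_{m,b}$ with $b=\lfloor2am\rfloor$ and $m$ large. Then $a-\frac1{2m}<\frac b{2m}\le a$. Lemma~\ref{lem:address} with $p=\delta/(2a)$ gives
\begin{equation}\label{eq:example}
\dc{\delta}(f^+)\le m\Big(1-H\Big(\frac\delta{2a}\Big)\Big)+O(\log m),
\qquad
\adl{\eps}(f)\ge m\Big(1-\frac\eps a\Big)-O(1).
\end{equation}
Recall that $\adc{\delta}\le\dc{\delta}$. Let $m\to\infty$, and then take the infimum over $a$.
\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:main}]
Let $0<\delta<\eps\le1/3$ and $\theta=1-\delta/\eps$. The coefficient in the theorem is $\log(1+\theta)$.

\textbf{Case 1.} $\theta\le\sqrt2-1$. Take $a=(1+\theta)\eps<1/2$ in~\eqref{eq:example}, and put $r=2\theta/(1+\theta)<0.6$. Then $\delta/(2a)=(1-r)/2$ and $1-\eps/a=r/2$. Moreover,
\begin{align*}
(\ln2)\Big(1-H\Big(\frac{1-r}2\Big)\Big)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}
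&\le\frac{r^2}2+\Big(\ln2-\frac12\Big)r^4\\
&\le\frac{r^2}2+\frac{r^3}8\le-r\ln\Big(1-\frac r2\Big)=r\ln(1+\theta).
\end{align*}
Since $\dl{\eps}\ge\adl{\eps}$, we obtain $\dc{\delta}(f^+)\le(2\log(1+\theta)+o(1))\,\dl{\eps}(f)$.

\textbf{Case 2.} $\theta>\sqrt2-1$. Now $2\log(1+\theta)>1$. Let $f$ be the inner product function on an even number $n$ of bits. All its Fourier coefficients have absolute value $2^{-n/2}$. A sketch of dimension $k$ has at most $2^k$ nonzero Fourier coefficients, so its correlation with $f$ is at most $2^{(k-n)/2}$ by Cauchy--Schwarz. Hence $\dl{\eps}(f)\ge n-4$, whereas $\dc{\delta}(f^+)\le n$.

\textbf{Equal errors.} Fix $\delta\in(0,1/2)$. For large $m$ the number $a^*=\delta/(1-1/\sqrt{3m})$ is below $1/2$. Let $f=Add_{m,b}$ with $b=\lfloor2a^*m\rfloor$, and put $a=b/(2m)\le a^*$. The third item of Lemma~\ref{lem:address} gives $\dc{\delta}(f^+)\le2\log m+1$. On the other hand, $a-\delta\ge\delta/\sqrt{3m}-1/(2m)$. The first item therefore gives $\dl{\delta}(f)\ge m(a-\delta)/a=\Omega(\sqrt m)$.
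\end{proof}

\subsection{Non-Boolean outputs}

Let $\Omega$ be a closed subset of a Euclidean space, and let $f\colon\ftwo^n\to\Omega$. Let sketches and protocols take values in $\Omega$, and define their error as the expected squared distance between the output and the value of $f$.

\begin{theorem}
In this setting $\dc{\delta}(f^+)\ge\Psi_f(\delta)$. In particular, $\dc{\delta}(f^+)\ge\log(2-\delta/\eps)\,\dl{\eps}(f)$ for $0\le\delta<\eps$.
\end{theorem}
\begin{proof}
Put $d_g(x)=\E_y\|f(x+y)-g(y)\|^2$. Parseval's identity in each coordinate gives
\[
d_g(x)=\sum_S\|\hat f(S)\chi_S(x)-\hat g(S)\|^2,
\]
which is Lemma~\ref{lem:error}(a). The proof of Lemma~\ref{lem:error}(b) is valid for any loss function. The rest of Part 1 of Theorem~\ref{thm:structure} uses only these two properties.
\end{proof}

The choice $\Omega=\R$ covers mean squared error. Taking $\Omega$ to be the vertex set of a regular simplex with unit edges covers error probability for functions with any finite range, with no dependence on the size of the range.

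\section{Turnstile streaming algorithms over $\ftwo$}\label{sec:streaming}

A turnstile stream over $\ftwo$ is a sequence of coordinate flips applied to the zero vector. We use the first random model of~\cite{KMY16}. The stream consists of two independent halves, and in each half every coordinate is flipped independently with probability $1/2$. The space of an algorithm counts everything that it carries from one update to the next, except for its random string.

\begin{theorem}
Suppose that an algorithm with $s$ bits of space computes $f$ of the final vector with error at most $\delta>0$ in this model. Then for every $\eta>0$, the function $f$ has a sketch of dimension at most $(1+1/\eta)s$ and error at most $(1+\eta)\delta$. It also has a sketch of dimension at most $s$ and error at most $4\sqrt{s+1}\,\delta$.
\end{theorem}
\begin{proof}
Alice runs the algorithm on the flips given by $x$ and sends its state. Bob continues with the flips given by $y$. After fixing the random string we get $\dc{\delta}(f^+)\le s$. Now apply~\eqref{eq:eta} and Part 3 of Theorem~\ref{thm:structure}.
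\end{proof}

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\section{Limits on the error in Theorem~\ref{thm:lossless}}\label{app:tightness}

We prove the second half of Theorem~\ref{thm:lossless}. The construction starts from a code that has many light codewords but no large subcode of small support. A protocol can exploit every light codeword, whereas a sketch can exploit only a subspace of them.

Let $h$ be a large even integer, and put $r=2^{h/2}$ and $q=r^2=2^h$. Write $\nu_j=(q^{j+1}-1)/(q-1)$, so that $q\nu_{j-1}\le\nu_j\le(q+1)\nu_{j-1}$ for $j\ge1$. The projective space $\mathrm{PG}(r,q)$ has $\nu_r$ points and $\nu_r$ hyperplanes. Each hyperplane has $\nu_{r-1}$ points, and two distinct hyperplanes share $\nu_{r-2}$ points. We identify a hyperplane with its indicator vector. Let $C$ be the binary code spanned by the hyperplanes, and let $N=\dim C$.

We need only the following classical estimate for the dimension:
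\begin{equation}\label{eq:dim}
hr\le N\le(r+1)^h+1 .
\end{equation}
The lower bound holds because $\nu_r\ge q^r$. For the upper bound, fix a representative vector for each point. The indicator of the hyperplane $\{L=0\}$ is $1+L^{q-1}=1+\prod_{j=0}^{h-1}L^{2^j}$. It lies in the $\mathbb F_q$-span of $1$ and the $(r+1)^h$ products $\prod_jX_{i_j}^{2^j}$. Finally, a matrix over $\ftwo$ has the same rank over $\mathbb F_q$.

We use the following special case of the theorem of Adriaensen and Denaux.

\begin{theorem}[{\cite[Theorems 1.6 and 4.1]{AD24}}]\label{thm:AD}
Let $q=2^h\ge32$ and $r\ge2$. In the binary code spanned by the hyperplanes of $\mathrm{PG}(r,q)$, every codeword of weight $w\le\lfloor\sqrt q-3/2\rfloor\,\nu_{r-1}$ is a sum of $\lceil w/\nu_{r-1}\rceil$ hyperplanes.
\end{theorem}

The \emph{support} of a subcode is the set of points at which some word of the subcode is nonzero.

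\begin{lemma}\label{lem:support}
The support of any subcode $V\le C$ with $\dim V\ge r$ contains at least a $1/(4r)$ fraction of the points.
\end{lemma}
\begin{proof}
Let $T$ be the support. Since $\frac r2\nu_{r-1}\ge\frac{r}{2(q+1)}\nu_r\ge\frac1{4r}\nu_r$, it suffices to rule out $|T|\le\frac r2\nu_{r-1}$. Assume that this inequality holds. Call a hyperplane \emph{heavy} if at least $3/4$ of its points lie in $T$.

By Theorem~\ref{thm:AD}, each nonzero $v\in V$ is a sum of at most $r/2$ distinct hyperplanes. Each summand has at least $\nu_{r-1}-\frac r2\nu_{r-2}\ge\frac34\nu_{r-1}$ points that lie in no other summand. These points belong to $T$, so every summand is heavy. Thus $V$ lies in the span of the heavy hyperplanes, and there are at least $r$ of them. Taking $r$ heavy hyperplanes, we find
\[
|T|\ge\frac{3r}4\,\nu_{r-1}-\binom r2\nu_{r-2}\ge\Big(\frac{3r}4-\frac12\Big)\nu_{r-1}>\frac r2\,\nu_{r-1},
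\]
a contradiction.
\end{proof}

Next we amplify the support to a constant fraction and shorten the code by sampling. Let $\ell=\lceil\log(r^2N)\rceil$.

\begin{lemma}\label{lem:forms}
There are linear forms $\Lambda_i\colon C\to\ftwo$, indexed by $i\in\ftwo^\ell$, such that:
\begin{enumerate}
\item $\Pr_i[\Lambda_i(v)=1]\le25/r$ for every hyperplane $v$;
\item $\Pr_i[\Lambda_i|_V\ne0]>2/3$ for every subcode $V$ of dimension $r+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a random form $\Lambda$ as follows. Draw $48r$ independent uniform points, keep each independently with probability $1/2$, and add up the coordinates at the points kept. For a hyperplane $v$ we have $\Pr[\Lambda(v)=1]\le48r/(2q)=24/r$.

Let $\dim V=r+2$. Split the points drawn into three groups of $16r$. As long as the coordinates drawn so far have rank at most $2$ on $V$, the words of $V$ that vanish on them form a subcode of dimension at least $r$. By Lemma~\ref{lem:support}, the next group then increases the rank, except with probability at most $(1-\frac1{4r})^{16r}\le\exp(-4)$. So the final rank is at least $3$, except with probability at most $3\exp(-4)$. Given the points, $\Lambda|_V$ is uniform on the span of the corresponding coordinate forms. Hence
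\[
\Pr[\Lambda|_V=0]\le\tfrac18+3\exp(-4)<0.18 .
\]

Let the $\Lambda_i$ be $2^\ell$ independent copies of $\Lambda$. By Hoeffding's inequality and a union bound,
\[
\big|\Pr_i[\Lambda_i(v)=1]-\Pr[\Lambda(v)=1]\big|\le1/r\qquad\text{for all }v\in C,
\]
except with probability at most $2^{N+1}\exp(-2N)<1$. Fix forms with this property. The first item follows at once. For the second, note that a linear form that does not vanish on $V$ equals $1$ on exactly half of $V$. Therefore
\[
\Pr_i[\Lambda_i|_V\ne0]=2\E_{v\in V}\Pr_i[\Lambda_i(v)=1]\ge\Pr[\Lambda|_V\ne0]-\frac2r>0.82-\frac2r>\frac23 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the second half of Theorem~\ref{thm:lossless}]
Identify $C$ with $\ftwo^N$, and define
\[
f(i,z)=\Lambda_i(z),\qquad i\in\ftwo^\ell,\ z\in C .
\]
This function has $n=N+\ell$ input bits.

Consider a sketch of dimension at most $N-r-2$. Its parities all vanish on $\{0\}\times V$ for some subcode $V$ of dimension $r+2$. The sketch is thus constant on each set $\{i\}\times(z+V)$, while $f$ is balanced on this set whenever $\Lambda_i|_V\ne0$. By Lemma~\ref{lem:forms} the error exceeds $1/3$. So
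\[
\dl{1/3}(f)\ge N-r-1 .
\]

For the protocol, Fact~\ref{fact:cover} covers $C$ by at most $N2^{N-hr}$ translates of the set of hyperplanes. Alice sends her share of $i$ and the index of a translate that contains her share $z^A$ of $z$. This gives Bob a word $\tilde z$ such that $z^A+\tilde z$ is a hyperplane. He outputs $\Lambda_i(\tilde z+z^B)$, where $z^B$ is his own share, and he errs exactly when $\Lambda_i(z^A+\tilde z)=1$. The index $i$ is uniform and independent of Alice's input, so the error is at most $25/r$. Hence
\[
\dc{25/r}(f^+)\le N-hr+\ell+\lceil\log N\rceil .
\]

By~\eqref{eq:dim}, $\ell+\lceil\log N\rceil=O(h^2)$, while $r=2^{h/2}$. For large $h$ the last bound is therefore smaller than $N-r-1$. Also by~\eqref{eq:dim}, $n\to\infty$ and $\log n\le(\frac12+o(1))h^2$. It follows that $25/r\le2^{-\sqrt{\log n}/2}$ for large $h$, which completes the proof.
\end{proof}

\end{document}
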